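\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]

\title{Limits on Linear-Time Computation of Joint CDFs for the N-Dimensional Order Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint CDFs of order statistics are used to combine ranked lists, and a linear-time recursion has been proposed for them. That recursion is incorrect. We determine how accurate any deterministic linear-time replacement, built from arithmetic and comparisons, can be. For every $\delta>0$ it can come within a factor $e^{\delta n}$ of the true value, and it cannot come within a factor $e^{o(n)}$. Even a factor $\exp(n^{0.99})$ requires $\Omega(n\log\log n)$ operations. With randomness, in contrast, linear time suffices for a factor $e^{\delta\sqrt n}$. The lower bound comes from a version of the Baur--Strassen method that tolerates both branching and large errors.
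\end{abstract}

\section{Introduction}

When several lists of scores cannot be compared directly, they can still be combined through their rankings, and the joint CDF of the uniform order statistics is a standard tool for doing so \cite{stuart,aerts}. Thiagarajan \cite{thia} proposed a usage in which the dimension $n$ of this CDF is the number of elements being ranked. Since one CDF value is needed per element, he also proposed a recursion with runtime linear in $n$.

The recursion gives wrong values from $n=3$ onward. For ranking, however, one might gladly accept a wrong value if it were cheap and had roughly the right order of magnitude. This leads to our question: how much of the joint CDF can be learned in linear time?

We show that deterministic linear time gives the logarithm of the CDF to within $\delta n$, for any fixed $\delta>0$, and gives nothing better (Theorem \ref{thm:answer}). The main step is a lower bound that ranges from $\Omega(n\log n)$ for exact values to $\Omega(n\log\log n)$ for very rough ones (Theorem \ref{thm:main}). We also show that randomness reduces the error to $\delta\sqrt n$ (Theorem \ref{thm:linear}). This requires an exact method of subquadratic runtime, which we supply.

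\section{Definition}

For a sorted list $R=[r_1,\dots,r_n]$ of nonnegative numbers, let
\begin{equation}\label{eq:def}
V(R)=\int_0^{r_1}\int_{s_1}^{r_2}\cdots\int_{s_{n-1}}^{r_n}ds_n\cdots ds_1,\qquad V([\,])=1.
\end{equation}
This is the volume of $\Pi(R)=\{s: 0\le s_1\le\dots\le s_n,\ s_i\le r_i\}$, and it is a homogeneous polynomial of degree $n$. When $r_n\le1$, the joint CDF of the order statistics of $n$ independent uniform variables is $Q(R)=n!\,V(R)$.

A \textbf{tree} is an algebraic computation tree \cite{benor}. It applies $+,-,\times,/$ to inputs, arbitrary real constants and earlier results, and it branches on the signs of results. It may not divide by zero on a valid input. Its \textbf{cost} is the largest number of multiplications, divisions and sign tests on a path. Additions and multiplications by constants are free. The \textbf{runtime} of an algorithm counts all operations, so a lower bound on cost is also one on runtime. A tree or deterministic algorithm has \textbf{error} $\varepsilon$ if its output $f$ is positive and
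\[
|\log f(R)-\log V(R)|\le\varepsilon\qquad\text{whenever }0<r_1\le\dots\le r_n\le1 .
\]
Logarithms are natural.

We will need a few properties of $V$. Write $R_{<k}$ and $R_{>k}$ for the entries before and after $r_k$, and $R-x$ for the list with $x$ subtracted from every entry. Differentiating \eqref{eq:def} gives
\begin{equation}\label{eq:deriv}
\frac{\partial V}{\partial r_k}=V(R_{<k})\,V(R_{>k}-r_k).
\end{equation}
If the concatenation $[S,T]$ is sorted and $x$ is the last entry of $S$, inclusion of polytopes gives
\begin{equation}\label{eq:sandwich}
V(S)\,V(T-x)\le V([S,T])\le V(S)\,V(T).
\end{equation}
By \cite[Eq.~(7)]{ps}, for $0\le\tau\le1$,
\begin{equation}\label{eq:abel}
V([1,2,\dots,n]-\tau)=(1-\tau)(n+1-\tau)^{n-1}/n!.
\end{equation}
Let $\pi_n$ be the value at $\tau=0$. Stirling's bound $N!\le N^{N+1/2}e^{1-N}$ gives
\begin{equation}\label{eq:pi}
e^n(n+1)^{-3/2}\le\pi_n\le n^n/n!\le e^n .
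\end{equation}

Finally, the Holley--Preston inequality \cite{preston} states that if densities $p,p'$ on $\mathbb R^n$ satisfy $p(s\wedge t)\,p'(s\vee t)\ge p(s)\,p'(t)$, then every increasing event is at least as likely under $p'$ as under $p$. Consider the uniform distribution on a set $\{s_1\le\dots\le s_n,\ \alpha_i\le s_i\le\beta_i\}$ of positive volume. The inequality shows that raising the bounds $\alpha_i,\beta_i$ can only raise the probability of an increasing event. We call this \textbf{monotonicity}.

\begin{theorem}\label{thm:perturb}
Let $R,R'$ be sorted, with $r_i\ge i$ and $|r_i'-r_i|\le\tau<1/2$ for all $i$. Then $1-2\tau\le V(R')/V(R)\le(1-2\tau)^{-1}$.
\end{theorem}
\begin{proof}
The ratio $V(R-\tau)/V(R)$ is the probability that $s_1\ge\tau$ for $s$ uniform on $\Pi(R)$. By monotonicity and \eqref{eq:abel}, it is at least $(1-\tau)(1-\frac{\tau}{n+1})^{n-1}\ge1-2\tau$. The same holds with $R+\tau$ in place of $R$, and $V(R-\tau)\le V(R')\le V(R+\tau)$.
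\end{proof}

\section{Previous Lower Bounds}

We know of no published superlinear lower bound for $V$. The standard method for exact computation rests on the first two results below \cite[Chapters 7 and 8]{bcs}, and we will also use the third. Costs here refer to programs without branching.

\begin{enumerate}
\item (Baur and Strassen \cite{bs}.) If a rational function can be computed at cost $L$, then it can be computed together with all its first partial derivatives at cost $3L$.
\item (Strassen \cite{strassen}.) If a rational map in $\nu$ variables can be computed at cost $L$, then the Zariski closure of its complex graph, an irreducible variety of dimension $\nu$, has degree at most $2^L$.
\item (Chardin \cite{chardin}.) On an irreducible variety of dimension $\nu$ and degree $\Delta$, the polynomials of degree at most $D$ span a space of dimension at most $\Delta\binom{D+\nu}{\nu}$.
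\end{enumerate}

This method does not apply directly to approximations. The output of a tree can be close to $V$ and have a completely different gradient: it might be piecewise constant. Moreover, a variety close to one of high degree need not have high degree. Cucker and Grigoriev \cite{cg} did prove lower bounds for trees that approximate piecewise polynomial functions. Their bounds are driven by the number of pieces, and $V$ has only one.

We handle the first difficulty by maximizing a penalized error, in the spirit of Ekeland's variational principle \cite{ekeland}. We handle the second by counting linearly independent polynomials, as Sch\"onhage \cite{schonhage} did in the exact setting, and by using a greedily chosen code to make the count stable.

\section{Improved Lower Bound}

We first describe a polynomial map $B$ in $m$ variables. We then show that a function is hard to approximate if its gradient contains many copies of $B$, and finally we find such copies in the gradient of $\log V$.

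Throughout this section, $m$ exceeds a sufficiently large absolute constant, and
\[
\eta=e^{-m^7},\qquad K=m^{2m},\qquad Y=\prod_{i=1}^m\Big(\frac{m-i}{m},\frac{m-i+1}{m}\Big).
\]
For $1\le i\le m$, let $d_i=2m-i$ and
\begin{equation}\label{eq:B}
B_i(x)=d_i!\;V([\,x_i-x_{i+1},\dots,x_i-x_m,\underbrace{x_i,\dots,x_i}_{m}\,]).
\end{equation}
This polynomial is homogeneous of degree $d_i$, involves only $x_i,\dots,x_m$, and contains $x_i^{d_i}$ with coefficient $1$. On $Y$ it is a CDF value, so $0\le B_i\le1$ there.

Let $\|P\|$ be the sum of the absolute values of the coefficients of a polynomial $P$. Each integration in \eqref{eq:def} at most doubles this norm, so $\|B_i\|\le d_i!\,4^{d_i}\le H$, where $H=(8m)^{2m}$.

A \textbf{grid} is a subset of $Y$ that is a product of $m$ sets, each consisting of $m^2$ numbers at least $1/(2m^3)$ apart. A grid has $K$ points. Ordinary interpolation on it needs degree about $m^3$. Access to $B$, even with a small error, reduces this to $3m^2$.

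\begin{theorem}\label{thm:interp}
For each point $a$ of a grid there is a polynomial $P_a(x,z)$ in $2m$ variables, of degree at most $3m^2$, with the following property. If $a'$ is in the grid, $x\in Y$, $|x-a'|_\infty\le\eta$ and $|z-B(x)|_\infty\le2\eta$, then
\[
|P_a(x,z)-\mathbf 1_{a=a'}|\le(8K)^{-10}.
\]
\end{theorem}
\begin{proof}
Start with the Lagrange polynomial that is $1$ at $a$ and $0$ on the rest of the grid. It is a product of fewer than $m^3$ linear factors, each of norm at most $4m^3$.

For $i=1,\dots,m$ in turn, repeat the following round until the degree in $x_i$ is below $d_i$. In every monomial divisible by $x_i^{d_i}$, replace one factor $x_i^{d_i}$ by $z_i+x_i^{d_i}-B_i(x)$. A round preserves the value at $z=B(x)$ and multiplies the norm by at most $H$. It lowers the degree in $x_i$ and does not raise the degrees in $x_1,\dots,x_{i-1}$. If each $x_j$ has weight $1$ and each $z_j$ has weight $d_j$, the weighted degree remains at most $m^3$. Hence there are at most $m^3$ rounds for each $i$.

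Call the result $P_a$. Its degree in $x$ is at most $2m^2$. Its degree in $z$ is at most $m^2$, since every $d_j\ge m$. Also
\[
\|P_a\|\le(4m^3)^{m^3}H^{m^4}\le e^{m^6}.
\]
The points $(x,z)$ and $(a',B(a'))$ lie in $[-2,2]^{2m}$ and differ by at most $(2+2mH)\eta$ in each coordinate. The values of $P_a$ at these points therefore differ by at most
\[
3m^2\,2^{3m^2}e^{m^6}(2+2mH)\eta=e^{-m^7+O(m^6)}\le(8K)^{-10}.\qedhere
\]
\end{proof}

We write a point of $Y^q$ as $y=(y_1,\dots,y_q)$, with blocks $y_j=(y_{j1},\dots,y_{jm})$.

\begin{theorem}\label{thm:stable}
Let $q\ge1$ and $0<\omega\le1$. Let $\Phi$ be continuously differentiable on $Y^q$, and suppose there are constants $\omega_{ji}$ with $|\omega_{ji}|\ge\omega$ and
\begin{equation}\label{eq:hyp}
\Big|\frac1{\omega_{ji}}\frac{\partial\Phi}{\partial y_{ji}}(y)-B_i(y_j)\Big|\le\eta\qquad\text{for all }y,j,i.
\end{equation}
Put $\varepsilon_0=q(\eta\omega)^2/120$. Then any tree whose output $f>0$ satisfies $|\log f-\Phi|\le\varepsilon_0$ on $Y^q$ has cost $\Omega(qm\log m)$, with an absolute implied constant.
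\end{theorem}
\begin{proof}
Let $L$ be the cost and let $\nu=qm$.

\emph{Step 1: a barrier for each path.} At most $3^L$ paths are followed by inputs in $Y^q$. Along such a path, every computed value is a rational function of $y$. Form a list $g_1,g_2,\dots$ as follows. Take first the $2\nu$ affine functions whose positivity defines $Y^q$. Then take, in order of occurrence, the divisors and those tested values that are not identically zero. The list has at most $2\nu+L$ members. Let $U$ be the set of inputs in $Y^q$ that follow the path and at which no $g_t$ vanishes, and put
\[
h=\prod_t\frac{g_t^2}{1+g_t^2}.
\]
The set $U$ is open, $f$ and $h$ are smooth on it, and $0<h<1$ there.

We claim that $h\to0$ at every boundary point $y^*$ of $U$. Take the first $g_t$ whose condition (a strict sign, or being nonzero for a divisor) fails at $y^*$. All earlier divisors are nonzero at $y^*$, so $g_t$ is continuous there. Since its condition holds on $U$, it vanishes at $y^*$. The other factors of $h$ are at most $1$, which proves the claim.

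The sets $U$ cover $Y^q$ apart from a null set. By a generic translation, we can therefore choose a product of grids $\Gamma=\Gamma_1\times\dots\times\Gamma_q$ inside their union.

\emph{Step 2: points with a nearly correct gradient.} Choose $\kappa>0$ so small that $\kappa\log h(a)\ge-\varepsilon_0$ for every $a\in\Gamma$, where $h$ belongs to the path of $a$. On the set $U$ containing $a$, consider
\[
\Psi(y)=\log f(y)-\Phi(y)+\kappa\log h(y)-|y-a|_2^2 .
\]
This tends to $-\infty$ at the boundary of the bounded set $U$, so it has a maximizer $y(a)\in U$. Since $\Psi(a)\ge-2\varepsilon_0$ and $\Psi(y)\le\varepsilon_0-|y-a|_2^2$, we have $|y(a)-a|_2^2\le3\varepsilon_0$. Call the block $j$ \emph{good} for $a$ if $|y_j(a)-a_j|_2\le\eta\omega/2$. At most $12\varepsilon_0/(\eta\omega)^2=q/10$ blocks are not good.

Define a rational map $G$, depending only on the path, by
\begin{equation}\label{eq:G}
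G_{ji}=\frac1{\omega_{ji}}\Big(\frac1f\frac{\partial f}{\partial y_{ji}}+\frac\kappa h\frac{\partial h}{\partial y_{ji}}\Big).
\end{equation}
At $y(a)$, the equation $\nabla\Psi=0$ reads $\omega_{ji}G_{ji}=\partial\Phi/\partial y_{ji}+2(y_{ji}-a_{ji})$. By \eqref{eq:hyp}, every good block satisfies
\begin{equation}\label{eq:good}
|y_j(a)-a_j|_\infty\le\eta,\qquad|G_j(y(a))-B(y_j(a))|_\infty\le2\eta .
\end{equation}

\emph{Step 3: many independent polynomials.} At least $K^q/(3^L2^q)$ points of $\Gamma$ share one path and one set $J$ of good blocks. Among them, greedily choose a set $\mathcal C$ in which any two points differ in more than $q/10$ blocks of $J$. Each choice removes at most $2^qK^{q/10}\cdot K^{q/10}$ candidates, where the last factor accounts for the blocks outside $J$. Thus
\begin{equation}\label{eq:code}
|\mathcal C|\ge\frac{K^{4q/5}}{3^L4^q}=\frac{m^{8\nu/5}}{3^L4^q}.
\end{equation}
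For $a\in\mathcal C$, let $F_a(y,z)=\prod_{j\in J}P_{a_j}(y_j,z_j)$, with $P_{a_j}$ given by Theorem \ref{thm:interp} for the grid $\Gamma_j$. Its degree is at most $3m^2q=3m\nu$. Consider the matrix with entries
\[
F_a\big(y(a'),G(y(a'))\big),\qquad a,a'\in\mathcal C .
\]
By \eqref{eq:good} and Theorem \ref{thm:interp}, each diagonal entry is at least $2^{-q}$. Each other entry has absolute value at most $2^q(8K)^{-q}$, so the off-diagonal entries of a row have absolute sum at most $4^{-q}$. The matrix is strictly diagonally dominant, and hence invertible. Therefore the $F_a$ are linearly independent on the graph of $G$.

\emph{Step 4: counting.} Without branching, $f$ costs at most $L$, and $h$ costs at most $L+3(2\nu+L)$. By the theorem of Baur and Strassen and $2\nu$ further divisions, $G$ costs at most $15L+20\nu$. The theorems of Strassen and Chardin now give
\[
|\mathcal C|\le2^{15L+20\nu}\binom{3m\nu+\nu}{\nu}\le2^{15L+20\nu}(11m)^\nu .
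\]
Together with \eqref{eq:code}, this gives $m^{3\nu/5}\le2^{17L+26\nu}$, so $L=\Omega(\nu\log m)$.
\end{proof}

The permitted error $\varepsilon_0$ is proportional to the number of blocks, which is what lets us reach errors as large as $o(n)$. It remains to find $B$ inside $V$. It appears when entries of $R$ are nearly tied.

Let $n\ge2m$, $q=\lfloor n/(2m)\rfloor$ and $\tau=\eta/7$. For $y\in Y^q$, let $R_n(y)$ consist of the clusters
\[
[\,2mj-\tau y_{j1},\ \dots,\ 2mj-\tau y_{jm},\ \underbrace{2mj,\dots,2mj}_{m}\,],\qquad j=1,\dots,q,
\]
followed by $n-2mq$ copies of $n$. This list is sorted, and its $k$th entry lies in $[k,k+2m]$.

\begin{theorem}\label{thm:cluster}
The function $\Phi(y)=\log V(R_n(y))$ satisfies \eqref{eq:hyp} with $\omega=n^{-3}e^{-3m^8}$.
\end{theorem}
\begin{proof}
Write $R=R_n(y)$, and let $R^0$ be the list obtained by setting $y=0$. Fix $j$ and $i$, and put $k=2m(j-1)+i$ and $p=2mj$. The first $d_i$ entries of $R_{>k}-r_k$ form $\tau$ times the list in \eqref{eq:B}, with $x=y_j$. By \eqref{eq:deriv} and \eqref{eq:sandwich},
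\[
\frac{\partial\Phi}{\partial y_{ji}}=-\frac{\tau^{d_i+1}}{d_i!}\,B_i(y_j)\,\frac{V(R_{<k})\,Z}{V(R)},\qquad V(R_{>p}-p)\le Z\le V(R_{>p}-r_k).
\]
Both lists in the bounds on $Z$ are entrywise within $\tau$ of $R^0_{>p}-p$. Define
\[
\omega_{ji}=-\frac{\tau^{d_i+1}}{d_i!}\,\frac{V(R^0_{<k})\,V(R^0_{>p}-p)}{V(R^0)} .
\]
In each of these three lists, every entry is at least its index. Theorem \ref{thm:perturb} therefore gives $\partial\Phi/\partial y_{ji}=\theta\,\omega_{ji}B_i(y_j)$ with $(1-2\tau)^3\le\theta\le(1-2\tau)^{-3}$. Since $|\theta-1|\le7\tau=\eta$ and $0\le B_i\le1$, this proves \eqref{eq:hyp}.

By \eqref{eq:pi}, the two volumes in the numerator have product at least $\pi_{k-1}\pi_{n-p}\ge e^{n-2m}n^{-3}$, while $V(R^0)\le n^n/n!\le e^n$. Hence $|\omega_{ji}|\ge\tau^{2m}e^{-2m}n^{-3}/(2m)!\ge n^{-3}e^{-3m^8}$.
\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{thm:main}
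There are absolute constants $\gamma,b_0>0$ for which the following holds. Let $b=\min\{n,\log(n/\varepsilon)\}$, with $b=n$ if $\varepsilon=0$, and suppose $b\ge b_0$.
\begin{enumerate}
\item[(a)] Every tree with error $\varepsilon$ has cost at least $\gamma\,n\log b$.
\item[(b)] If $\varepsilon\le n^{-7}$, the same bound holds for every tree whose output is within absolute distance $\varepsilon$ of $Q(R)$ on all sorted lists in $(0,1]$ with $i/n\le r_i\le(i+b)/n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $m=\lfloor b^{1/9}\rfloor$ and $q=\lfloor n/(2m)\rfloor$. Then $qm\ge n/4$, so it suffices to apply Theorem \ref{thm:stable}. Affine substitutions in the input and constant factors in the output have no cost.

(a) For a small constant $\rho>0$, give the tree the sorted list
\[
R=[\,\rho^qR_{2m}(y_1),\ \rho^{q-1}R_{2m}(y_2),\ \dots,\ \rho R_{2m}(y_q),\ 1,\dots,1\,]
\]
of length $n$. The last entry of each piece is at most $2m\rho$ times the first entry of the next. By \eqref{eq:sandwich} and homogeneity, the ratio of $V(R)$ to the product of the volumes of the pieces lies in $[(1-2m\rho)^{nq},1]$. So for $\rho$ small enough, $\log V(R)$ is uniformly within $\varepsilon_0/2$ of a constant plus
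\[
\Phi(y)=\sum_{j=1}^q\log V(R_{2m}(y_j)).
\]
Here $\varepsilon_0$ is taken with $\omega=(2m)^{-3}e^{-3m^8}$. Theorem \ref{thm:cluster}, applied to each summand, shows that $\Phi$ satisfies \eqref{eq:hyp} for this $\omega$. We have $\varepsilon_0\ge ne^{-7m^8}$, while $\varepsilon\le ne^{-b}\le ne^{-m^9}\le\varepsilon_0/2$. Thus Theorem \ref{thm:stable} applies.

(b) Give the tree the list $R=R_n(y)/n$, which has the required form. We have $Q(R)\ge n!\,\pi_n/n^n\ge1/n$. The output is therefore positive, and its logarithm is within $2n\varepsilon$ of a constant plus $\log V(R_n(y))$. Theorem \ref{thm:cluster} lets us take $\varepsilon_0\ge n^{-5}e^{-7m^8}$. Since $\varepsilon\le n^{-7}$, we have $b\le\frac87\log(1/\varepsilon)$, and so
\[
2n\varepsilon=2n\,\varepsilon^{6/7}\varepsilon^{1/7}\le2n^{-5}e^{-b/8}\le2n^{-5}e^{-m^9/8}\le\varepsilon_0 .\qedhere
\]
\end{proof}

In particular, exact values cost $\Omega(n\log n)$. Values within a factor $2$, or even $\exp(n^{0.99})$, cost $\Omega(n\log\log n)$. The lists used in (a) have extremely small entries. Part (b) shows that, at absolute accuracy $n^{-7}$, the bound $\Omega(n\log\log n)$ already holds for nearly equally spaced lists.

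\section{Previous Methods of Computation}

Let $A_k=V([r_1,\dots,r_k])$. Expanding Steck's determinant (\cite{steck}, \cite[Eq.~(5)]{ps}) along its last column gives the classical recursion
\begin{equation}\label{eq:steck}
A_j=\sum_{k=0}^{j-1}(-1)^{j-k-1}A_k\frac{r_{k+1}^{\,j-k}}{(j-k)!},
\end{equation}
which has runtime $O(n^2)$. Aerts et al.\ \cite{aerts} use a recursion of the same kind. Moscovich \cite{mosc} surveys the available methods and gives one that is numerically reliable for large $n$, treating about $\sqrt n$ entries at a time. Its runtime is also $O(n^2)$, the best published bound we know for general lists.

The linear-time recursion of \cite{thia} is $A_j=r_jA_{j-1}-\frac12r_{j-1}^2A_{j-2}$. It keeps only the last two terms of \eqref{eq:steck}, and on $[1,1,1]$ it returns $0$ instead of $1/6$. Its derivation uses the fact that the volume is an affine function of the last bound $x$. That fact holds for $x\ge r_{j-1}$, but it is applied in an integral starting from $x=0$. Theorem \ref{thm:main} shows that no linear-time repair is possible.

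\section{Improved Methods of Computation}

We now show that every error not excluded by Theorem \ref{thm:main} can be attained in linear time. We will cut $R$ into short lists and evaluate these exactly. The randomized method also evaluates a few long lists, so we begin with a faster exact method.

\begin{theorem}\label{thm:exact}
$V(R)$ can be computed exactly with runtime $O(n^{3/2}\log^2(2n))$.
\end{theorem}
\begin{proof}
Setting $r_{n+1}=0$, we can rewrite \eqref{eq:steck} as an identity of formal power series:
\[
\sum_{k=0}^nA_kX^ke^{-r_{k+1}X}\equiv1\pmod{X^{n+1}}.
\]
As in \cite{mosc}, we work in batches of $\lambda=\lceil\sqrt n\,\rceil$ indices, the last possibly shorter. Suppose the sum over $k<p$ is known modulo $X^{n+1}$. Comparing coefficients of $X^p,\dots,X^{p+\lambda-1}$ gives a triangular system with unit diagonal for $A_p,\dots,A_{p+\lambda-1}$. We solve it in $O(\lambda^2)=O(n)$ operations.

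To update the sum, we need $\sum_{i<\lambda}A_{p+i}X^ie^{-r_{p+i+1}X}$ to order $n$. The invertible linear map $X^j\mapsto j!\,X^j$ turns this series into
\[
\sum_{i<\lambda}\frac{A_{p+i}\,i!\,X^i}{(1+r_{p+i+1}X)^{i+1}} .
\]
The denominators have total degree $O(n)$. Adding the fractions in pairs along a binary tree, with fast polynomial multiplication, takes $O(n\log^2n)$ operations. Expanding the result takes $O(n\log n)$ more \cite[Chapter 2]{bcs}. There are $O(\sqrt n)$ batches.
\end{proof}

Next we decide where to cut. Assume $r_1>0$ and set $r_0=0$. Let $c_0,\dots,c_n$ be the values of the greatest convex function lying below the points $(i,r_i)$. These values are strictly increasing, and $c_i=r_i$ at both ends and at every corner. Since the points are sorted, the usual convex hull scan finds them in $O(n)$ operations. For an interval of indices $I=(u,v]$, define
\[
R_I=[\,\min(r_i,c_v)-c_u\ :\ u<i\le v\,].
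\]

\begin{theorem}\label{thm:cut}
For $0\le u<k<v\le n$,
\[
1\le\frac{V(R_{(u,v]})}{V(R_{(u,k]})\,V(R_{(k,v]})}\le(v-u)^4 .
\]
\end{theorem}
\begin{proof}
The sequence $c_i-c_u$ is convex, lies below $R_{(u,v]}$, and meets it at its ends and corners. It is therefore the convex minorant of that list, and we may assume $(u,v]=(0,n]$.

Let $s$ be uniform on $\Pi(R)$, and let $E=\{s_k\le c_k\}$ and $E'=\{s_{k+1}\ge c_k\}$. The ratio in question is $1/\Pr(E\cap E')$, which is at least $1$. Since one of $E,E'$ always occurs,
\begin{equation}\label{eq:split}
\frac1{\Pr(E\cap E')}\le\frac1{\Pr(E'\mid E)}+\frac1{\Pr(E\mid E')} .
\end{equation}

For the first term, let $\phi$ be a supporting line of $c$ at $k$. It has positive slope, $\phi(k)=c_k$, and $\phi(i)\le r_i$ for $0\le i\le n$. Conditioning on $E$ replaces the upper bound on $s_k$ by $c_k$. Now lower all the bounds to $\phi(0)\le s_i\le\phi(i)$. The event $E'$ is increasing, so monotonicity, rescaling and \eqref{eq:pi} give
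\[
\Pr(E'\mid E)\ge\pi_k\pi_{n-k}/\pi_n\ge n^{-3}.
\]

The second term is $1$ if $r_k=c_k$. Otherwise, let $p<k<p'$ be the ends of the linear piece of $c$ containing $k$. Condition on $E'$ and on all $s_i$ with $i\notin(p,p']$. Apart from $s_{k+1}\ge c_k$, the remaining coordinates have lower bound $s_p\le c_p$ (with $s_0=0$) and upper bounds at most $c_{p'}$. Raise these bounds to $c_p$ and $c_{p'}$. This can only lower the probability of the decreasing event $E$.

The new distribution is that of $p'-p$ sorted uniform points in $[c_p,c_{p'}]$, conditioned on $E'$. So $\Pr(E\mid E')$ is at least the unconditional probability that exactly $k-p$ such points lie below $c_k$. Their number is binomial with mean $k-p$. An integer mean of a binomial is a mode, so this probability is at least $1/(n+1)$.

The right side of \eqref{eq:split} is thus at most $n^3+n+1\le n^4$.
\end{proof}

Ignoring these ratios gives a deterministic method. Sampling them, in the manner of unbiased multilevel Monte Carlo \cite{rg}, gives a randomized one.

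\begin{theorem}\label{thm:linear}
Let $\ell\ge1$ be an integer.
\begin{enumerate}
\item[(a)] There is a deterministic algorithm with runtime $O(2^{\ell/2}\ell^2n)$ and error $6(\ell+2)2^{-\ell}n$.
\item[(b)] There is an algorithm using fair coins, with expected runtime $O(2^{\ell/2}\ell^2n)$, whose output $f$ satisfies, for every sorted positive list $R$,
\[
\mathbb E\log f=\log V(R),\qquad\operatorname{Var}(\log f)=O(\ell^22^{-\ell}n).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
At level $t$, divide $(0,n]$ at the multiples of $2^t$. Let $\mathcal S_t$ be the set of intervals of level $t$ that split in two at level $t-1$, so that $|\mathcal S_t|\le2n/2^t$. For $I\in\mathcal S_t$, let $\sigma_I\in[1,2^{4t}]$ be the ratio in Theorem \ref{thm:cut} for this split. Let $W$ be the product of $V(R_I)$ over the intervals of level $\ell$. Telescoping gives
\begin{equation}\label{eq:tele}
V(R)=W\prod_{t>\ell}\ \prod_{I\in\mathcal S_t}\sigma_I .
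\end{equation}

(a) Output $W$. The runtime follows from Theorem \ref{thm:exact}, and the error is at most $\sum_{t>\ell}(2n/2^t)\,4t\log2\le6(\ell+2)2^{-\ell}n$.

(b) For $t>\ell$, put $w_t=2^{\lceil3(t-\ell)/4\rceil}$. Select each $I\in\mathcal S_t$ independently with probability $1/w_t$. For each selected interval, compute $\sigma_I$ by Theorem \ref{thm:exact}, and multiply $W$ by $\sigma_I^{w_t}$ using repeated squaring. By \eqref{eq:tele}, the logarithm of the result has mean $\log V(R)$. Its variance is at most
\[
\sum_{t>\ell}\frac{2n}{2^t}\,w_t(4t)^2=O\Big(2^{-\ell}n\sum_{t>\ell}2^{-(t-\ell)/4}t^2\Big)=O(\ell^22^{-\ell}n).
\]
The expected additional runtime, including the coin flips, is of order
\[
\sum_{t>\ell}\frac{n}{2^t}\Big(t+\frac{2^{3t/2}t^2}{w_t}\Big)=O(2^{\ell/2}\ell^2n).\qedhere
\]
\end{proof}

This completes the answer to our question.

\begin{theorem}\label{thm:answer}
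A deterministic algorithm with runtime $O(n)$ and error $\varepsilon_n$ exists if and only if $\liminf_n\varepsilon_n/n>0$. In contrast, for every $\delta>0$, a randomized algorithm with runtime $O(n)$ achieves $|\log f-\log V(R)|\le\delta\sqrt n$ with probability at least $0.9$ on every input.
\end{theorem}
\begin{proof}
If $\varepsilon_n/n\to0$ along a subsequence, then $b\to\infty$ along it, and Theorem \ref{thm:main}(a) excludes linear runtime. Otherwise, use Theorem \ref{thm:linear}(a) with a large fixed $\ell$, and compute exactly for finitely many $n$. For the last claim, use Theorem \ref{thm:linear}(b) with $\ell$ so large that the variance is at most $\delta^2n/20$. Stop the algorithm after $20$ times its expected runtime bound. By the inequalities of Chebyshev and Markov, it fails with probability at most $1/10$.
\end{proof}

Randomness therefore provably helps in computing this volume. The well-known separation for volumes of general convex bodies \cite{bf,dfk} relies on oracle access to the body, whereas here the algorithm sees the whole polytope.

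\section{Implementation}

We have not implemented these methods or analyzed their rounding errors, and the constant $b_0$ is far too large for Theorem \ref{thm:main} to constrain practical list sizes. The lower bound concerns exact arithmetic and comparisons, and does not cover unit-cost floors, exponentials or logarithms. We have not determined whether $n\log b$ is the true order of the cost as $b$ grows, or whether $\sqrt n$ is the best order of error for randomized linear time.

\end{document}
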